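\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,dsfont,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Cop}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}{\mathds{1}}

\begin{document}
\title{A Short Proof of the Strong Approximation of Empirical Copula Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Bouzebda and Zari on the strong approximation of the empirical copula process by a single Gaussian process. No result from the theory of empirical processes or of strong approximations is assumed. The proof gives the error $n^{1/3}(\log n)^{2d+3}$, which is of smaller order than their $n^{1/2-1/(4d)}(\log n)^{3/2}$ in every dimension $d\geq2$.
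\end{abstract}

\section{Introduction}
Our purpose is to prove, from first principles, the strong approximation theorem of \cite{BZ} for the \emph{normalized empirical copula process} $\{\A_n(\bu):\bu\in[0,1]^d,\ n\geq1\}$, defined in (\ref{An}) below. The approximating process is Gaussian jointly in $\bu$ and $n$, and the coordinates of the observations may be dependent.

Let $\mathbf{X}_i=(X_{1i},\ldots,X_{di})$, $i\geq1$, be independent random vectors with distribution function $\mathbb{F}$ and continuous margins $F_1,\ldots,F_d$. Put $U_{ji}:=F_j(X_{ji})$. The distribution function $\Cop$ of $\bU_i:=(U_{1i},\ldots,U_{di})$ is the copula of $\mathbb{F}$ \citep{Sklar}. Its margins are uniform, so that
\begin{equation}\label{lip}
|\Cop(\bu)-\Cop(\bv)|\leq\sum_{j=1}^d|u_j-v_j|.
\end{equation}
Write $\mathbb{G}_n$ for the empirical distribution function of $\bU_1,\ldots,\bU_n$, write $G_{jn}$ for its margins, and let $G_{jn}^-(u):=\inf\{x\in[0,1]:G_{jn}(x)\geq u\}$. The empirical copula of $\mathbf{X}_1,\ldots,\mathbf{X}_n$ \citep{Deh79} and the associated process are
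\begin{equation}\label{An}
\Cop_n(\bu)=\mathbb{G}_n\big(G_{1n}^-(u_1),\ldots,G_{dn}^-(u_d)\big),\qquad
\A_n(\bu):=n^{1/2}\big(\Cop_n(\bu)-\Cop(\bu)\big).
\end{equation}
It suffices to construct the $\bU_i$, since the quantile functions of the $F_j$ turn them into a sample from $\mathbb{F}$.

For the weak convergence of $\A_n$ we refer to \cite{FRW} and \cite{Segers}. The known route to a strong approximation, which is the one taken by \cite{BZ}, joins two substantial results. The first is the almost sure linearization of $\A_n$ due to \cite{Stute}; see also \cite{Tsu}, \cite{Deh09} and \citet[Proposition 4.2]{Segers}. It draws on the law of the iterated logarithm of \cite{Chung}, on the Bahadur--Kiefer theorem and on an inequality for the oscillations of the multivariate empirical process. The second is an approximation of the multivariate empirical process by a Kiefer process. For an arbitrary distribution this was obtained by \cite{PP}, then by \cite{CH} with the error $n^{1/2-1/(4d)}(\log n)^{3/2}$, and by \cite{DMR} with an error $n^{1/3}$ times a power of $\log n$.

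The proof below invokes neither result. We count the observations in dyadic boxes of space and time, and add independent Gaussian noise to each centered count. By Taylor's formula the noisy counts are close in total variation to their Gaussian analogues, so the two can be made \emph{equal} with high probability. An orthant is made of few boxes, so the noise is harmless. The empirical quantiles are dealt with only after this coupling, when the H\"older continuity of the Gaussian process is enough to control their effect.

These devices have a history. The closest work is that of \cite{DMR}, who combine dyadic decompositions, Gaussian smoothing and Lindeberg's method with the Kantorovich--Rubinstein theorem to treat absolutely regular sequences. Steps 1 and 2 of our proof are a short version of that strategy for independent data, and the dimension-free exponent $1/3$ is theirs. Lemma \ref{lem} is a variant of the coupling of \cite{Yur}. For its proof by smoothing, and for versions in the maximum norm, see \cite{LeCam}, \citet[Chapter 10]{Pollard}, \cite{BCCF} and \cite{CMU22,CMU26}; we use a maximal coupling in place of the usual appeal to Strassen's theorem. Reading the oscillations of an empirical process from its Gaussian approximation is familiar from the theory of quantile processes \citep[Chapter 4]{CR}. Our contribution is to reduce the whole theorem, coupling included, to one elementary lemma and one H\"older bound.

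Section \ref{main} introduces the Gaussian processes and states the theorem. Section \ref{appl} records two consequences. All proofs are in Section \ref{proofs}.

\section{Main results}\label{main}
\subsection{Gaussian processes}
Throughout, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm. Inequalities between vectors are meant coordinatewise, and $\bu^{(j)}:=(1,\ldots,1,u_j,1,\ldots,1)$.

A \emph{Kiefer process} associated with $\Cop$ is a continuous centered Gaussian process $\K_\Cop$ on $[0,1]^d\times[0,\infty)$ with covariance
\begin{equation}\label{cov}
\E\big(\K_\Cop(\bu,s)\K_\Cop(\bv,t)\big)=(s\wedge t)\{\Cop(\bu\wedge\bv)-\Cop(\bu)\Cop(\bv)\}.
\end{equation}
It vanishes when one of its $d+1$ arguments is zero. With $\partial_j\Cop:=\partial\Cop/\partial u_j$, the \emph{copula Gaussian process} is
\begin{equation}\label{Kstar}
\K^*_\Cop(\bu,t):=\K_\Cop(\bu,t)-\sum_{j=1}^d\partial_j\Cop(\bu)\,\K_\Cop(\bu^{(j)},t).
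\end{equation}

\subsection{Strong approximation results}
Put $r_n:=n^{1/3}(\log n)^{2d+3}$.

\begin{theorem}\label{th}
Let $\Cop$ be twice continuously differentiable on $(0,1)^d$, with second-order partial derivatives that extend continuously to $[0,1]^d$. Then the sequence $(\bU_i)_{i\geq1}$ and a Kiefer process $\K_\Cop$ can be constructed on one probability space so that, almost surely as $n\to\infty$,
\begin{equation}\label{rate}
\sup_{\bu\in[0,1]^d}\big|\sqrt n\,\A_n(\bu)-\K^*_\Cop(\bu,n)\big|=O(r_n),
\end{equation}
and
\begin{equation}\label{rateBZ}
\sup_{\bu\in[0,1]^d}\big|\sqrt n\,\A_n(\bu)-\K^*_\Cop(\bu,n)\big|=O\big(n^{1/2-1/(4d)}(\log n)^{3/2}\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
Assertion (\ref{rateBZ}) is Theorem 2.1 of \cite{BZ}. For $d\geq2$ it follows from (\ref{rate}), because $1/2-1/(4d)\geq3/8>1/3$. For $d=1$ it is trivial, because $\K^*_\Cop=0$ and $|\sqrt n\,\A_n|\leq1$. So only (\ref{rate}) needs a proof.
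\end{remark}

\begin{remark}
The exponent $1/3$ in (\ref{rate}) could also be reached by combining the results of \cite{Stute} and \cite{DMR}. We have made no attempt to lower the power of the logarithm.
\end{remark}

\section{Applications}\label{appl}
As in \cite{BZ}, the theorem transfers limit results from $\K^*_\Cop$ to $\A_n$.

\subsection{The law of the iterated logarithm}
\begin{corollary}\label{lil}
Let $\rho^2:=\sup_{\bu}{\rm Var}\,\K^*_\Cop(\bu,1)$. In the setting of Theorem \ref{th}, almost surely,
\[
\limsup_{n\to\infty}\ (2\log\log n)^{-1/2}\sup_{\bu\in[0,1]^d}|\A_n(\bu)|=\rho.
\]
\end{corollary}

\subsection{The Cram\'er--von Mises statistic}
\begin{corollary}\label{cvm}
In the setting of Theorem \ref{th}, almost surely,
\[
\int_{[0,1]^d}\A_n(\bu)^2\,d\bu-\frac1n\int_{[0,1]^d}\K^*_\Cop(\bu,n)^2\,d\bu
=O\big(n^{-1/2}r_n(\log\log n)^{1/2}\big).
\]
\end{corollary}

\section{Proofs}\label{proofs}
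The proof of the theorem rests on two textbook facts.

\medskip\noindent{\bf Fact 1} (maximal coupling). Let $Y,Y'$ be random elements of Polish spaces, and let $f,g$ be Borel maps into $\mathbb{R}^p$ with $|\PP(f(Y)\in A)-\PP(g(Y')\in A)|\leq\varepsilon$ for all Borel sets $A$. Then $Y$ and $Y'$ can be realized on one space so that $\PP(f(Y)\neq g(Y'))\leq\varepsilon$.

\smallskip
Indeed, take a maximal coupling of the two images \citep[Section I.5]{Lindvall}, and draw $Y$ and $Y'$ from their conditional laws given these images.

\medskip\noindent{\bf Fact 2} (Kolmogorov's criterion; \citealp[Theorem I.2.1]{RY}). Let $V$ be a continuous process on $[0,1]^m$ with $\E|V(x)-V(y)|^\gamma\leq c\|x-y\|^{m+\delta}$, where $\gamma\geq1$ and $c,\delta>0$. Then, for $0<\alpha<\delta/\gamma$, the $\alpha$-H\"older constant of $V$ has finite mean.

\smallskip
By (\ref{lip}) and (\ref{cov}), the increment of $\K_\Cop$ between $x,y\in[0,1]^{d+1}$ is centered Gaussian with variance at most $(d+1)\|x-y\|$. So Fact 2 applies with $m=d+1$, $\gamma=8m$, $\delta=3m$ and $\alpha=1/3$. Since $N^{-1/2}\K_\Cop(\bu,Nt)$ is again a Kiefer process, the variable
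\begin{equation}\label{H}
H:=\sup_{t\leq N}\ \sup_{\bu\neq\bv}\frac{|\K_\Cop(\bu,t)-\K_\Cop(\bv,t)|}{N^{1/2}\|\bu-\bv\|^{1/3}}
\end{equation}
has a finite mean that does not depend on $N$.

\begin{lemma}\label{lem}
Let $\xi_1,\ldots,\xi_N$ be independent centered random vectors in $\mathbb{R}^p$ with $|\xi_i|\leq a$, where $a>0$. Let $S$ be their sum and $T$ a centered Gaussian vector with the same covariance as $S$. Suppose that $S$ and $T$ are Borel functions of random elements $Y$ and $Y'$, respectively, of Polish spaces. Then, for each $t>0$, one can realize $Y$ and $Y'$ on one space so that
\[
\PP\big(\|S-T\|>2aN^{1/3}t^2\big)\leq2t^{-3}+4pe^{-t^2/2}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem}.}
Put $\sigma:=aN^{1/3}t$. Let $Z,Z'$ be standard Gaussian vectors in $\mathbb{R}^p$, independent of $Y,Y'$ respectively, and let $\varphi$ be the density of $\sigma Z$. For a Borel set $A$, let
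\[
\psi(x):=\PP(x+\sigma Z\in A)=\int_A\varphi(y-x)\,dy.
\]
By rotation invariance, the third derivative of $\psi$ along a vector $h$ satisfies
\[
|\partial_h^3\psi|\leq\int|\partial_h^3\varphi|=\frac{|h|^3}{\sigma^3}\,\E|Z_1^3-3Z_1|\leq\sqrt6\,\frac{|h|^3}{\sigma^3}.
\]
Hence $\psi(x+h)$ differs from its second-order Taylor polynomial at $x$ by at most $|h|^3/(2\sigma^3)$.

Let $\eta_1,\ldots,\eta_N$ be centered Gaussian vectors with the covariances of $\xi_1,\ldots,\xi_N$, independent of each other and of the $\xi_i$. Their sum has the law of $T$. Also $\E|\eta_i|^4\leq3(\E|\eta_i|^2)^2\leq3a^4$, so $\E|\eta_i|^3\leq3a^3$. Following Lindeberg, replace the $\xi_i$ by the $\eta_i$ one at a time, expanding $\psi$ at the sum of the other $N-1$ terms. The Taylor polynomials in $\xi_i$ and in $\eta_i$ have equal expectations, so
\[
|\PP(S+\sigma Z\in A)-\PP(T+\sigma Z'\in A)|=|\E\psi(S)-\E\psi(T)|\leq N\,\frac{a^3+3a^3}{2\sigma^3}=2t^{-3}.
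\]
By Fact 1 we can couple $(Y,Z)$ and $(Y',Z')$ so that $S-T=\sigma(Z'-Z)$ with probability at least $1-2t^{-3}$. Finally, each of $\|Z\|$ and $\|Z'\|$ exceeds $t$ with probability at most $2pe^{-t^2/2}$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{th}.}
\noindent{\it Step 1: one block of observations.}
Fix an integer $\ell\geq1$ and put $N=N_\ell:=2^{\ell-1}$ and $q:=\ell^{d+1}$. Let $\K_\ell$ be a Kiefer process restricted to $[0,1]^d\times[0,N]$, and let $H_\ell$ be its constant (\ref{H}). For a sample $\bU_1,\ldots,\bU_N$ from $\Cop$, the process
\[
R_\ell(\bu,k):=\sum_{i\leq k}\big(\ind\{\bU_i\leq\bu\}-\Cop(\bu)\big),\qquad k=0,\ldots,N,
\]
is centered and has the same covariance (\ref{cov}) as $\K_\ell$.

Consider the dyadic intervals $((i-1)2^{-s},i2^{-s}]\subset(0,1]$ with $0\leq s<\ell$. There are fewer than $2^\ell$ of them, and a point lies in at most $\ell$. By binary expansion, each $(0,k/N]$ with $0\leq k\leq N$ is a disjoint union of at most $\ell$. Call $B=I_1\times\cdots\times I_d\times NI_{d+1}$ a \emph{box} if all the $I_j$ are such intervals, and let $\Gamma:=\{0,1/N,\ldots,1\}^d$. The number $p$ of boxes is less than $2^{\ell(d+1)}$, and
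\begin{itemize}
\item[(i)] every point lies in at most $q$ boxes;
\item[(ii)] for $\bu\in\Gamma$ and $k=0,\ldots,N$, the set $\prod_j(0,u_j]\times(0,k]$ is a disjoint union of at most $q$ boxes.
\end{itemize}
Write $f(B)$ for the increment of a function $f$ over $B$, that is, the usual alternating sum of its values at the corners. Then
\[
R_\ell(B)=\sum_{i=1}^N\xi_i(B),\qquad\xi_i(B):=\ind\{(\bU_i,i)\in B\}-\PP\big((\bU_i,i)\in B\big).
\]
The vectors $\xi_i=(\xi_i(B))_B\in\mathbb{R}^p$ are independent and centered. Since $(x-y)^2\leq x+y$ for $x,y\in[0,1]$, (i) gives $|\xi_i|^2\leq2q$. Apply Lemma \ref{lem} with
\[
Y=(\bU_1,\ldots,\bU_N),\quad Y'=\K_\ell,\quad T=(\K_\ell(B))_B,\quad a=\sqrt{2q},\quad t=\ell.
\]
It couples the sample with $\K_\ell$ so that
\begin{equation}\label{boxes}
\max_B|R_\ell(B)-\K_\ell(B)|\leq3q^{1/2}\ell^2N^{1/3},
\end{equation}
except with probability at most $\varepsilon_\ell:=2\ell^{-3}+4\cdot2^{\ell(d+1)}e^{-\ell^2/2}$.

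Suppose that (\ref{boxes}) holds. Almost surely both processes vanish when an argument is zero, so their values at $(\bu,k)$ are their increments over the set in (ii). Increments are additive. Thus, for $\bu\in\Gamma$,
\[
|R_\ell(\bu,k)-\K_\ell(\bu,k)|\leq3q^{3/2}\ell^2N^{1/3}\leq3\ell^{2d+3}N^{1/3}.
\]
For any other $\bu$, choose $\bu^-\leq\bu\leq\bu^+$ with $\bu^\pm\in\Gamma$ and $\|\bu^\pm-\bu\|\leq1/N$. By the monotonicity of the indicators, (\ref{lip}) and (\ref{H}),
\[
R_\ell(\bu^-,k)-d\leq R_\ell(\bu,k)\leq R_\ell(\bu^+,k)+d,\qquad
|\K_\ell(\bu^\pm,k)-\K_\ell(\bu,k)|\leq H_\ell N^{1/6}.
\]
Therefore, with probability at least $1-\varepsilon_\ell$,
\begin{equation}\label{block}
\max_{0\leq k\leq N_\ell}\ \sup_{\bu}|R_\ell(\bu,k)-\K_\ell(\bu,k)|\leq3\ell^{2d+3}N_\ell^{1/3}+d+H_\ell N_\ell^{1/6}.
\end{equation}

\medskip\noindent{\it Step 2: joining the blocks.}
Carry out Step 1 independently for $\ell=1,2,\ldots$, and list the samples one after another. This gives an i.i.d.\ sequence $(\bU_i)_{i\geq1}$ in which block $\ell$ has the indices $N_\ell,\ldots,2N_\ell-1$. Let $\tau_\ell(t):=\min\{(t-N_\ell+1)^+,N_\ell\}$ be the time spent in block $\ell$ up to time $t$. Then
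\[
R(\bu,n):=n\big(\mathbb{G}_n(\bu)-\Cop(\bu)\big)=\sum_\ell R_\ell(\bu,\tau_\ell(n)),
\]
and we set $\K_\Cop(\bu,t):=\sum_\ell\K_\ell(\bu,\tau_\ell(t))$. This is a Kiefer process, because the $\K_\ell$ are independent and $\sum_\ell\tau_\ell(s)\wedge\tau_\ell(t)=s\wedge t$.

Since $\sum_\ell\varepsilon_\ell<\infty$, almost surely (\ref{block}) holds for all large $\ell$. Since $\E\sum_\ell H_\ell/\ell^2<\infty$, almost surely $H_\ell=O(\ell^2)$. At time $n$ only the blocks with $2^{\ell-1}\leq n$ contribute. Summing (\ref{block}) and (\ref{H}) over these blocks gives, almost surely,
\begin{align}
R(\bu,n)-\K_\Cop(\bu,n)&=O(r_n),\label{a}\\
\K_\Cop(\bu,n)-\K_\Cop(\bv,n)&=O\big(n^{1/2}(\log n)^2\big)\,\|\bu-\bv\|^{1/3}.\label{b}
\end{align}
Here and below the implied constants may be random, but do not depend on $n$, $\bu$ or $\bv$.

\medskip\noindent{\it Step 3: the empirical quantiles.}
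By (\ref{a}), and (\ref{b}) with $\bv=\mathbf{0}$, we have $\sup_\bu|R(\bu,n)|=O(n^{1/2}(\log n)^2)$. Given $\bu$, now define $\bv$ by $v_j:=G_{jn}^-(u_j)$. Almost surely the $U_{ji}$, $i\geq1$, are distinct and positive for each $j$, so $|G_{jn}(v_j)-u_j|\leq1/n$. As $R(\bv^{(j)},n)=n(G_{jn}(v_j)-v_j)$, this says that
\begin{equation}\label{c}
n(v_j-u_j)=-R(\bv^{(j)},n)+O(1).
\end{equation}
In particular $\|\bv-\bu\|=O(n^{-1/2}(\log n)^2)$. At this distance the right side of (\ref{b}) is $O(n^{1/3}(\log n)^{8/3})=O(r_n)$. Together with (\ref{a}), this yields
\begin{equation}\label{e}
R(\bv,n)=\K_\Cop(\bu,n)+O(r_n),\qquad R(\bv^{(j)},n)=\K_\Cop(\bu^{(j)},n)+O(r_n).
\end{equation}
The second derivatives of $\Cop$ are bounded. Hence its gradient extends continuously to the closed cube, and the first-order Taylor formula holds there with remainder $O(\|\bv-\bu\|^2)$. Moreover $|\partial_j\Cop|\leq1$ by (\ref{lip}). Using (\ref{c}) and (\ref{e}) in the last line, we obtain
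\begin{align*}
\sqrt n\,\A_n(\bu)&=R(\bv,n)+n\big(\Cop(\bv)-\Cop(\bu)\big)\\
&=R(\bv,n)+\sum_{j=1}^d\partial_j\Cop(\bu)\,n(v_j-u_j)+O\big((\log n)^4\big)\\
&=\K_\Cop(\bu,n)-\sum_{j=1}^d\partial_j\Cop(\bu)\,\K_\Cop(\bu^{(j)},n)+O(r_n).
\end{align*}
This is (\ref{rate}), and (\ref{rateBZ}) follows by Remark \ref{rem}.\hfill$\Box$

\subsection*{Proof of Corollaries \ref{lil} and \ref{cvm}.}
Let $W_1,W_2,\ldots$ be i.i.d.\ centered Gaussian elements of a separable Banach space $E$. By the law of the iterated logarithm \citep[Chapter 8]{LT}, almost surely,
\[
\limsup_{n\to\infty}\frac{\|W_1+\cdots+W_n\|_E}{(2n\log\log n)^{1/2}}=\sup_{\|f\|_{E^*}\leq1}\big(\E f(W_1)^2\big)^{1/2}.
\]
Take $W_i=\K^*_\Cop(\cdot,i)-\K^*_\Cop(\cdot,i-1)$ in the space of continuous functions on $[0,1]^d$. The functionals $f$ are then signed measures of total variation at most one, so the right side equals $\rho$ by Minkowski's inequality. Since $r_n=o(n^{1/2})$, Corollary \ref{lil} follows from (\ref{rate}).

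Thus, uniformly in $\bu$, the sum of $\A_n(\bu)$ and $n^{-1/2}\K^*_\Cop(\bu,n)$ is $O((\log\log n)^{1/2})$, while their difference is $O(n^{-1/2}r_n)$. Multiplying and integrating gives Corollary \ref{cvm}.\hfill$\Box$

\begin{thebibliography}{}
\bibitem[Belloni {\em et~al.}(2019)]{BCCF}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\em J. Econometrics}, {\bf 213}, 4--29.

\bibitem[Bouzebda and Zari(2008)]{BZ}
Bouzebda, S. and Zari, T. (2008). Strong approximation of empirical copula processes by Gaussian processes. arXiv:0811.3330.

\bibitem[Cattaneo {\em et~al.}(2022)]{CMU22}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

\bibitem[Cattaneo {\em et~al.}(2026)]{CMU26}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

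\bibitem[Chung(1949)]{Chung}
Chung, K.-L. (1949). An estimate concerning the Kolmogoroff limit distribution. {\em Trans. Amer. Math. Soc.}, {\bf 67}, 36--50.

\bibitem[Cs{\"o}rg{\H{o}} and Horv{\'a}th(1988)]{CH}
Cs{\"o}rg{\H{o}}, M. and Horv{\'a}th, L. (1988). A note on strong approximations of multivariate empirical processes. {\em Stochastic Process. Appl.}, {\bf 28}, 101--109.

\bibitem[Cs{\"o}rg{\H{o}} and R{\'e}v{\'e}sz(1981)]{CR}
Cs{\"o}rg{\H{o}}, M. and R{\'e}v{\'e}sz, P. (1981). {\em Strong approximations in probability and statistics}. Academic Press, New York.

\bibitem[Dedecker {\em et~al.}(2014)]{DMR}
Dedecker, J., Merlev\`ede, F., and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb{R}^d$. {\em Electron. J. Probab.}, {\bf 19}(9), 1--56.

\bibitem[Deheuvels(1979)]{Deh79}
Deheuvels, P. (1979). La fonction de d\'ependance empirique et ses propri\'et\'es. {\em Acad. Roy. Belg. Bull. Cl. Sci. (5)}, {\bf 65}, 274--292.

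\bibitem[Deheuvels(2009)]{Deh09}
Deheuvels, P. (2009). A multivariate Bahadur--Kiefer representation for the empirical copula process. {\em Zap. Nauchn. Sem. POMI}, {\bf 364}, 120--147.

\bibitem[Fermanian {\em et~al.}(2004)]{FRW}
Fermanian, J.-D., Radulovi\'c, D., and Wegkamp, M. (2004). Weak convergence of empirical copula processes. {\em Bernoulli}, {\bf 10}, 847--860.

\bibitem[Le~Cam(1988)]{LeCam}
Le~Cam, L. (1988). On the Prokhorov distance between the empirical process and the associated Gaussian bridge. Technical Report 170, Department of Statistics, University of California, Berkeley.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach spaces}. Springer, Berlin.

\bibitem[Lindvall(1992)]{Lindvall}
Lindvall, T. (1992). {\em Lectures on the coupling method}. Wiley, New York.

\bibitem[Philipp and Pinzur(1980)]{PP}
Philipp, W. and Pinzur, L. (1980). Almost sure approximation theorems for the multivariate empirical process. {\em Z. Wahrsch. Verw. Gebiete}, {\bf 54}, 1--13.

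\bibitem[Pollard(2002)]{Pollard}
Pollard, D. (2002). {\em A user's guide to measure theoretic probability}. Cambridge University Press.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999). {\em Continuous martingales and Brownian motion}, third edition. Springer, Berlin.

\bibitem[Segers(2012)]{Segers}
Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. {\em Bernoulli}, {\bf 18}, 764--782.

\bibitem[Sklar(1959)]{Sklar}
Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. {\em Publ. Inst. Statist. Univ. Paris}, {\bf 8}, 229--231.

\bibitem[Stute(1984)]{Stute}
Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. {\em Ann. Probab.}, {\bf 12}, 361--379.

\bibitem[Tsukahara(2000)]{Tsu}
Tsukahara, H. (2000). Empirical copulas and some applications. Research Report 27, The Institute for Economic Studies, Seijo University.

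\bibitem[Yurinskii(1978)]{Yur}
Yurinskii, V.~V. (1978). On the error of the Gaussian approximation for convolutions. {\em Theory Probab. Appl.}, {\bf 22}, 236--247.
\end{thebibliography}
\end{document}
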